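# The Gumbel law is extremal for the upper order statistics of Marshall–Olkin distributions with small shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Marshall–Olkin (MO) model, the components of a system are killed in groups by independent Poisson shocks. We ask how unpredictable the last failure can be when no shock is large. Say that two components have the same type if some rate-preserving permutation maps one to the other, and suppose that every shock hits at most a fraction $\delta$ of each type. We prove that, as $\delta\to0$, the coefficient of variation of the last failure time is at most $(\pi/\sqrt6+o(1))/\log(1/\delta)$, uniformly in the dimension and the rates. A system of $1/\delta$ independent identical components attains this bound. We also find all the limit laws of the last failure time on this scale: they are exactly the laws of nondecreasing $1$-Lipschitz functions of a Gumbel variable. The bounds extend to the $\kappa$-th last failure, with $\kappa\delta$ in place of $\delta$, when $\kappa\delta\to0$.

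## 1 Introduction

This paper concerns the last failures in a *Marshall–Olkin (MO)* system [17]. Each subset of the $n$ components carries its own Poisson stream of shocks, and a component fails at the first shock that contains it. The last failure is thus the time at which a process of random sets covers $\{1,\dots,n\}$.

Barrera and Lagos [4] studied the upper order statistics of the Lévy-frailty subfamily, where an index of stability decides whether the last failure time concentrates. They conjectured that for general MO distributions the deciding factor is the frequency of massive shocks, and they asked for a parameter to replace the index.

Their discussion suggests an extremal question that we have not found in the literature. Suppose that the components are statistically alike and that no shock hits more than a fraction $\delta$ of them. The simplest such system consists of $1/\delta$ blocks that fail independently. *Can overlapping shocks, with arbitrary rates, make the last failure less predictable than it is for these blocks?* We show that asymptotically they cannot, and we describe everything they can do on the scale of the blocks' fluctuations.

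**Main contributions.** First, we prove a lower bound on the density of the upper order statistics that depends on the system only through $\delta$ and the rank counted from the top. For the last failure it is asymptotically sharp at every fixed quantile as $\delta\to0$, and it gives the optimal constant $\pi/\sqrt6$ for the coefficient of variation.

Second, we obtain an analogue of the Fisher–Tippett–Gnedenko theorem. When $\delta\to0$ and relative fluctuations are measured in units of $1/\log(1/\delta)$, the limit laws of the last failure time are precisely the monotone contractions of the Gumbel law.

Neither result needs exchangeability, correlation estimates, or knowledge of the mean failure time. The parameter $\delta$ is defined through the symmetries of the system, and an example shows that equal marginals cannot replace them.

**Literature review.** Aldous [2] characterized the concentration of cover times in terms of the last uncovered set, which is usually hard to analyze. Falgas-Ravry, Larsson and Markström [8] gave checkable sufficient conditions. These include equal marginals with sets of size $n^{o(1)}$, and larger sets under correlation or exchangeability assumptions.

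The closest results belong to the theory of sharp thresholds. The influence bounds of [11, 12] deteriorate when individual shocks are rare. That regime is treated by the theorems of Friedgut and Bourgain [10], and by the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [13], refined in [14]. Once Proposition 1 below is observed, the order $1/\log(1/\delta)$ follows from [13], whose inequality we use. The sharp constant, the Gumbel profile and the classification require the further arguments of this paper. The recent structure theorems [9, 16] do not identify such constants. The Poisson $L^1$–$L^2$ inequalities of [5, 19] need a sign condition on second differences that covering events do not satisfy. For unrestricted monotone functions and scalings, every nondegenerate limit law occurs [1].

We also use three known ideas: semigroup interpolation of covariances [6], conditioning on a few samples to remove dependence [18, 20], and approximating a measure by a mixture of product measures [3, 7].

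**Notation.** We write $\Rightarrow$ for convergence in distribution and $G$ for a standard Gumbel variable, so that $\mathbb P(G\le y)=\exp(-e^{-y})$. Relative entropy is $\mathrm{KL}$, and $\mathrm{Ent}\,\varphi=\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi$. The Bernoulli$(p)$ product measure is $\pi_p$. On a cube, $D_j\varphi$ is the value of $\varphi$ at $x_j=1$ minus its value at $x_j=0$. For vectors, $\|\cdot\|$ is the Euclidean norm.

**Organization of this paper.** Section 2 sets up the model and Section 3 states the result. Section 4 gives examples. The proof is in Section 5, with its lemmas proved in the appendices.

## 2 Preliminaries

### 2.1 Marshall–Olkin distributions and shock size

**Definition 1 (MO distribution).** For each nonempty $V\subseteq\{1,\dots,n\}$, let copies of the shock $V$ arrive according to independent Poisson processes of rates $\lambda_V\ge0$. Assume that every component belongs to a shock of positive rate. If $T_z$ is the first arrival time of a shock containing $z$, then $(T_1,\dots,T_n)$ has an *MO distribution*.

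From now on, a shock is a set $V$ with $\lambda_V>0$.

**Definition 2 (Shock size).** A *symmetry* is a permutation $\gamma$ of the components such that $\lambda_{\gamma V}=\lambda_V$ for all $V$. The *types* are the orbits of the group of symmetries. The *shock size* is
$$\delta=\max\{|V\cap O|/|O|:\ V\text{ a shock},\ O\text{ a type}\}.$$

If the symmetries act transitively, then $\delta=\max_V|V|/n$.

### 2.2 Order statistics of the MO distribution

Let $T_{1:n}\le\dots\le T_{n:n}$ be the order statistics. Fix a rank $m$ and put
$$\kappa=n-m+1,\qquad L=\log\frac1{\kappa\delta},\qquad F(t)=\mathbb P(T_{m:n}\le t).$$

A *configuration* is a finite multiset of shocks. The shocks that arrive by time $t$ form a Poisson configuration $\eta$ of intensity $\nu=t\lambda$. Let $U(\eta)$ be the set of surviving components, and let $f(\eta)=\mathbf 1\{|U(\eta)|<\kappa\}$. With $D_Vf(\eta)=f(\eta+V)-f(\eta)$, differentiation of the Poisson weights gives
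$$F(t)=\mathbb Ef,\qquad K:=tF'(t)=\sum_V\nu_V\,\mathbb ED_Vf .$$

Symmetry enters our bounds only through the following fact.

**Proposition 1.** *There are functions $g_V$ with values in $[0,1]$ such that, for every fixed configuration $J$,*
$$f(\eta+J)-f(\eta)\le\sum_{V\in J}g_V(\eta),\qquad \mathbb Eg_V(\eta+J)\le(1+|J|)e^{-L}.\tag{1}$$

*Proof.* Take $g_V=\min(1,\kappa|U\cap V|/|U|)$, with $0/0=0$. If adding $J$ changes $f$, then $J$ covers a fraction at least $1-(\kappa-1)/|U|\ge1/\kappa$ of $U$. This gives the first inequality.

The numbers $\mathbb E[\mathbf 1\{z\in U\}/|U|]$ are constant on types and sum to at most one. Hence $\mathbb E[|U\cap V|/|U|]\le\delta$. If $C$ is the union of the shocks in $J$, then
$$\frac{|(U\setminus C)\cap V|}{|U\setminus C|}\le\frac{|U\cap(V\cup C)|}{|U|}.$$
Taking expectations gives the second inequality. ∎

## 3 Main result

The asymptotic statements concern sequences of MO distributions and ranks, with arbitrary dimensions and rates, that satisfy the following condition.

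**Hypothesis (S).** $(n-m+1)\delta\to0$, that is, $L\to\infty$.

Let $t^*$ be the $1/e$-quantile of $T_{m:n}$. Let $\mathcal C$ be the set of nondecreasing $1$-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$.

**Theorem 1.**

1. *There is a universal function $\epsilon(L)$, tending to zero as $L\to\infty$, such that for every MO distribution, every rank with $L>0$ and every $t>0$,*
$$tF'(t)\ge\frac L{11}\,F(t)(1-F(t)),\tag{2}$$
$$tF'(t)\ge L\Big(F(t)\log\frac1{F(t)}-\epsilon(L)\Big).\tag{3}$$

2. *Under Hypothesis (S), the variables $L(T_{m:n}/t^*-1)$ are tight, and every subsequential limit has the law of $\psi(G)$ for some $\psi\in\mathcal C$. Moreover,*
$$\limsup\ L\,\frac{\sqrt{\operatorname{Var}T_{m:n}}}{\mathbb ET_{m:n}}\le\frac\pi{\sqrt6}.\tag{4}$$
*The expression in (4) converges to $\pi/\sqrt6$ if and only if $L(T_{m:n}/t^*-1)\Rightarrow G$.*

3. *For every $\psi\in\mathcal C$ there is a sequence of MO distributions with $\delta\to0$ such that $\log(1/\delta)\,(T_{n:n}/t^*-1)\Rightarrow\psi(G)$.*

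The heart of the theorem is (3). Its proof shows that a shock can typically be decisive only when the configuration has a deficit of about $L$ or more shocks. After suitable conditioning, these deficits can be arranged into blocks. The entropy of the failure event is then estimated block by block.

**Remarks on Theorem 1.**

1. The theorem applies to every translation-invariant MO distribution on a finite group whose shocks have size $o(n)$, however many shapes and rates are used.

2. Adding shocks of any size, with total rate $o(1/t^*)$, does not change the limit laws under the original normalization. Adding a single shock that hits every component, at rate $1/t^*$, destroys concentration. In this form the picture conjectured in [4] holds around any sequence satisfying (S).

3. Hypothesis (S) cannot be weakened to $\delta\to0$ and $\kappa\delta\le1$. Take $\kappa$ independent components of rate one, and many more independent components with a much larger common rate. Then $\delta=1/\kappa$, and the $\kappa$-th last failure time is asymptotically exponential.

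4. The case $\psi=0$ covers systems that concentrate on a finer scale. The theorem does not describe those finer fluctuations.

**Extensions.** The proof of part 1 uses only (1). It therefore holds for every increasing event of a Poisson process on a finite set that satisfies (1). We have not determined the optimal order of $\epsilon(L)$.

## 4 Examples

**Independent blocks.** Split the components into $M$ equal blocks, each killed at rate one. Then $\delta=1/M$, $\mathbb ET_{n:n}=\sum_{j\le M}j^{-1}$ and $\operatorname{Var}T_{n:n}=\sum_{j\le M}j^{-2}$. Equality holds in (4).

**Random satisfiability.** Let the components be the assignments of a set of Boolean variables. Clauses of width $w$ arrive as a Poisson process, with uniform signs and an arbitrary law for their sets of variables. Each clause kills the assignments that violate it. Sign changes act transitively, so $\delta=2^{-w}$. As $w\to\infty$, the time at which the formula becomes unsatisfiable has coefficient of variation at most $(\pi/\sqrt6+o(1))/(w\log2)$.

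**Equal marginals are not enough.** Take $M$ blocks of size $N$, where $M\to\infty$ and $\log N/\log M\to\infty$. Kill each block except the first at rate one. Kill the first block at rate $1/\log N$, and each of its components individually at rate $1-1/\log N$. All lifetimes are standard exponential, and no shock hits more than $n/M$ components. Nevertheless $T_{n:n}/\log N\Rightarrow\min(E,1)$, with $E$ standard exponential. Here the first block is a type, so $\delta=1$.

## 5 Proof of the main result

### 5.1 Elements of the proof

The proof of (3) has five steps. We first pass to a biased cube and smooth $f$. Second, we show that conditioning on a coordinate being decisive creates a deficit of size nearly $L$ in the other coordinates. Third, we show that the deficits of different coordinates are consistent with one another. Fourth, we use this consistency to build blocks. Finally, we apply the chain rule for entropy to the blocks.

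Let $\varphi$ be a bounded function of a Poisson$(\nu)$ configuration. Put $R_s\varphi(\xi)=\mathbb E\varphi(\xi+\zeta)$, where $\zeta$ is Poisson$((1-s)\nu)$, and regard this as a function of a Poisson$(s\nu)$ configuration $\xi$. Let $P_\rho$ be the Markov operator that keeps each point with probability $\rho$ and adds a Poisson$((1-\rho)\nu)$ configuration. With multi-index notation and $c_J=\mathbb ED_J\varphi$, the chaos expansion [15] gives
$$\mathbb E[\varphi P_\rho\varphi]=\mathbb E(R_\rho\varphi)^2=\sum_J\frac{(\rho\nu)^J}{J!}c_J^2.\tag{5}$$
For $\varphi\ge0$ set $\Phi(\varphi)=\sup_J2^{-|J|}\mathbb E\varphi(\eta+J)$. The first lemma is a Poisson form of the inequality of [13].

**Lemma 1.** *For bounded $\varphi\ge0$, every event $E$ and $0\le\rho<1$,*
$$\mathbb E(R_{1/30}\varphi)^4\le\Phi(\varphi^2)\,\mathbb E\varphi^2,\qquad \mathbb E[\mathbf 1_EP_\rho\mathbf 1_E]\le\Phi(\mathbf 1_E)^{(1-\rho)/11}\,\mathbb P(E).$$

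The second lemma transfers (1) to a cube.

**Lemma 2.** *Let $0<\varepsilon<1$, take positive integers $j_0,l$ with $(2/3)^{j_0}\le\varepsilon/2$, and put $p=\frac12\,30^{-j_0}60^{-l}$. Let $\omega$ be Poisson$(\nu/p)$, and let $Qg(\omega)$ be the mean of $g$ over a $p$-thinning of $\omega$. Suppose that $0\le g\le1$ and $\mathbb Eg(\eta+J)\le(1+|J|)e^{-L}$ for all $J$. Then, for some $C=C(j_0,l)$ and all $J$,*
$$\mathbb P\big(Qg(\omega+J)>e^{-(1-\varepsilon)L}\big)\le C(1+|J|)^Ce^{-2^l\varepsilon L}.$$

For a fully supported law $\mu$ on $\{0,1\}^N$ and a set $A$ of coordinates, define the *profile*
$$a^A_j(x)=p-\mathbb E_\mu[x_j\mid x_{A\setminus j}],\qquad j=1,\dots,N.$$
Its positive entries are deficits. Write $a^*$ for the profile when $A$ contains all coordinates. Given a set $\mathcal G$ of *good* coordinates, put
$$\Gamma(a)=\frac1{p(1-p)}\Big(\sum_{j\in\mathcal G}(a_j)_+^2+\sum_{j\notin\mathcal G}a_j^2\Big).$$
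The third lemma says that a surplus can be removed by changing only a short list of coordinates.

**Lemma 3.** *Fix $p$ and $\varepsilon$. Consider a sequence of triples $(\mu,A,\mathcal G)$, indexed by $L\to\infty$, such that*
$$\mathbb E_\mu\|a^*\|_1=O(L),\qquad \mathbb E_\mu\sum_{j\notin A}|a_j^*|=o(L),\qquad \sum_{k\in A}\mathbb E_\mu\|a^A-a^{A\setminus k}\|^2=O(L^{3/2}),$$
*and $\liminf\mu(\Gamma(a^A)\le(1-2\varepsilon)L)>0$. Jointly with $x\sim\mu$, one can construct a discrete variable $\theta$ and a random point $y\le x$ with the following properties.*

- *$\theta$ determines an event $\Theta$ with $\liminf\mathbb P(\Theta)>0$, and a set $S\subseteq\mathcal G$ with $|S|\le\exp(L^{15/16})$.*
- *$y=x$ outside $S$.*
- *$\mathbb E[\mathrm{KL}(\mathrm{law}(y\mid\theta)\,\|\,\pi_p)\mid\Theta]\le(1-\frac32\varepsilon+o(1))L$.*

The last lemma is the estimate for a single block.

**Lemma 4.** *Let $0<\varepsilon<1/20$, and let $v\ge v_0(\varepsilon)$ be sufficiently large. On a cube with measure $\pi_p$, $p\le1/2$, let $\varphi\ge\varepsilon$ be increasing. Suppose that $u_j\in[0,1]$ and $p\|u\|^2\le2v$, and put $X=\sum_ju_j(p-x_j)$. Then*
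$$\mathrm{Ent}\,\varphi\le\frac{1+4\varepsilon}v\,p\sum_j\mathbb ED_j\varphi+\frac5\varepsilon\,p\sum_j\mathbb E\big[(D_j\varphi)^2\,\mathbf 1\{X<(1-\varepsilon)v+1\}\big].$$

### 5.2 Proof of Theorem 1

***Proof of part 1.*** Let $E_V=\{D_Vf=1\}$, so that $K=\sum_V\nu_V\mathbb P(E_V)$. By (1), $\Phi(\mathbf 1_{E_V})\le e^{-L}$. By (5), the derivative of $\mathbb E[fP_\rho f]$ in $\rho$ is $\sum_V\nu_V\mathbb E[\mathbf 1_{E_V}P_\rho\mathbf 1_{E_V}]$. Integrating and using Lemma 1,
$$\operatorname{Cov}(f,P_\rho f)\le\frac{11K}L\,e^{-(1-\rho)L/11},\qquad \mathbb E[f(1-P_\rho f)]\le(1-\rho)K.\tag{6}$$
The first bound with $\rho=1$ is (2).

Suppose that (3) fails. Then there is a sequence of systems, ranks and times with $L\to\infty$, $F(t)\to F_\infty$ and
$$\lim K/L<F_\infty\log(1/F_\infty).\tag{7}$$
In particular, we may assume that $K\le L$.

Fix $\varepsilon\in(0,1/20)$. Take $p$ as in Lemma 2, with $l$ so large that $p\le\varepsilon/2$ and $r:=p^{-2}\ge2v_0(\varepsilon)$. We let $L\to\infty$, then $l\to\infty$, and finally $\varepsilon\to0$. The symbols $O$ and $o$ refer to the first limit. A quantity is *negligible* if its upper limit as $L\to\infty$ decays faster than every power of $p$ as $l\to\infty$.

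**Step 1: passage to a cube.** Let $\omega$ be Poisson$(\nu/p)$, with points $V_1,\dots,V_N$, and let $x\sim\pi_p$. The points with $x_i=1$ form a copy of $\eta$. Given $\omega$, we regard $f$ as a function of $x$. After averaging over $\omega$, resampling each coordinate with probability $s$ produces a $P_{1-(1-p)s}$-correlated pair of configurations.

Let $h(x)$ be the mean of $f$ after each coordinate of $x$ is resampled with probability $\varepsilon/L$. Put $d_i=D_ih\in[0,1]$. Then
$$\mathbb E|h-f|\le2\varepsilon,\qquad \mathbb E\,p\sum_id_i\le K\le L,\qquad \sum_id_i^2\le\frac L{2\varepsilon p}\quad\text{pointwise}.\tag{8}$$
The first bound follows from (6) and the second from the Mecke formula. The third is Bessel's inequality for the resampled coordinates, which given $x$ are independent and have variance at least $\varepsilon p/(2L)$.

Call $i$ *good* if $Qg_{V_i}(\omega)\le e^{-(1-\varepsilon)L}$, and *bad* otherwise. We claim that
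$$L^{-1}\,\mathbb E\sum_{i\text{ bad}}d_i^2\quad\text{is negligible}.\tag{9}$$
Let $B_V=\{\omega:Qg_V(\omega+V)>e^{-(1-\varepsilon)L}\}$. The Mecke formula gives
$$\mathbb E\,p\sum_{i\text{ bad}}d_i^2\le\sum_V\nu_V\,\mathbb P(\eta\in E_V,\ \eta'\in E_V,\ \omega\in B_V),$$
where $\eta,\eta'$ are $p$-thinnings of $\omega$ forming a $P_\rho$-correlated pair with $1-\rho\ge\varepsilon/(2L)$.

Put $\beta=e^{-2^l\varepsilon L}$ and $E'=E_V\cap\{\mathbb P(\omega\in B_V\mid\eta)>\sqrt\beta\}$. Lemma 2 and Markov's inequality give $\Phi(\mathbf 1_{E'})=O(\sqrt\beta)$, uniformly in $V$. We split the last probability according to whether $\eta\in E'$. By Lemma 1 and Cauchy–Schwarz for the positive semidefinite operator $P_\rho$, it is at most
$$\big(\sqrt\beta+\Phi(\mathbf 1_{E'})^{(1-\rho)/22}\big)\mathbb P(E_V)\le\big(e^{-2^l\varepsilon^2/88}+o(1)\big)\mathbb P(E_V).$$
This proves (9).

**Step 2: deficits.** Put $w_i=d_i^4$, and let $\mu_i$ be the law proportional to $w_i\pi_p$. Either $w_i$ is everywhere positive or it vanishes identically, in which case we take $\mu_i=\pi_p$. Write $a_i^A=(a^A_{ij})_j$ for the profile of $\mu_i$. Under $\mu_i$, the coordinate $x_i$ is an independent Bernoulli$(p)$ variable, so $a^A_{ii}=0$.

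Let $A$ contain each coordinate independently with probability $1-\sigma$, where $\sigma$ is chosen below. For quantities $Y=Y(\omega,A,i,x)$, define a finite measure $\hat{\mathbb P}$ by
$$\hat{\mathbb E}Y=L^{-1}\,\mathbb E\sum_iw_iY.$$
Under it, $x$ has conditional law $\mu_i$. By (8), $\hat{\mathbb E}d_i^{-3}\le1/p$. In particular, the total mass is at most $1/p$.

For $j\ne i$, let $w^1,w^0$ be the values of $w_i$ at $x_j=1,0$, and let $\bar w=pw^1+(1-p)w^0$. Then
$$a^*_{ij}=-p(1-p)\frac{w^1-w^0}{\bar w},\qquad \big(\sqrt{w^1}+\sqrt{w^0}\big)^2\le\frac{\bar w}{p(1-p)}.$$
Also $|D_jd_i|=|D_id_j|\le\max_{x_i}d_j$. Replacing a maximum over $(x_i,x_j)$ by an average costs a factor of at most $p^{-2}$. Hence
$$\mathbb E[w_i|a_{ij}^*|]\le\frac4p\,\mathbb E[d_i^3d_j],\qquad \mathbb E[w_i(a_{ij}^*)^2]\le\frac4p\,\mathbb E[d_i^2d_j^2],\tag{10}$$
where it suffices to average over $x_i$ and $x_j$. By (8) and (9),
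$$\hat{\mathbb E}\|a_i^*\|_1=O(L),\qquad L^{-1}\hat{\mathbb E}\sum_{j\text{ bad}}(a_{ij}^*)^2\quad\text{is negligible}.\tag{11}$$
Jensen's inequality gives the same bounds for $a_i^A$.

By Russo's formula and orthogonality of conditional expectations, the derivative of $\hat{\mathbb E}\|a_i^A\|^2$ with respect to $1-\sigma$ is
$$\mathcal I=\hat{\mathbb E}\sum_k\|a_i^{A\cup k}-a_i^{A\setminus k}\|^2.$$
Its integral is $O(L)$ by (11). We can therefore fix $\sigma\in[L^{-1/2},2L^{-1/2}]$ with $\mathcal I=O(L^{3/2})$. From now on write $a_i=a_i^A$ and $\ell=\sigma L$.

We claim that
$$\hat{\mathbb P}\big(i\text{ good},\ \Gamma(a_i)\le(1-2\varepsilon)L\big)\to0.\tag{12}$$
Otherwise, along a subsequence, Markov's inequality provides triples $(\omega,A,i)$ with $i$ good such that $\mu_i$ satisfies the hypotheses of Lemma 3 and $\mathbb E_{\mu_i}d_i^{-3}=O(1)$. Take $\theta,\Theta,S,y$ from that lemma. Let $\Delta(y)$ be the value of $h$ after setting the coordinates of $y$ in $S\cup\{i\}$ to one, minus its value after setting only $y_i$ to zero.

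By monotonicity, $\Delta(y)\ge d_i(x)$. Thus $\mathbb P(\Delta(y)\ge1/L\mid\Theta)\to1$. On the other hand, all coordinates in $S\cup\{i\}$ are good, so (1) gives
$$\mathbb E_{\pi_p}\Delta\le2\,\mathbb E_{\pi_p}\big[f(x\vee\mathbf 1_{S\cup\{i\}})-f(x)\big]\le2(|S|+1)e^{-(1-\varepsilon)L}.$$
So $\pi_p(\Delta\ge1/L)\le e^{-(1-\varepsilon-o(1))L}$ for every $\theta$. For any law $\mu'$ and event $E$, we have $\mathrm{KL}(\mu'\|\pi_p)\ge\mu'(E)\log(1/\pi_p(E))-\log2$. The mean entropy in Lemma 3 is therefore at least $(1-\varepsilon-o(1))L$. This contradiction proves (12).

By (9), (11), (12) and $p\le\varepsilon/2$, we have $p^{-1}\sum_j(a_{ij})_+^2\ge(1-\frac72\varepsilon)L$ outside a set of negligible $\hat{\mathbb P}$-measure.

We next restrict this sum to $A^c$. The variable $Y_j=(a_{ij})_+^2$ does not depend on whether $j\in A$. Let $\partial_k$ denote the change caused by removing $k$ from $A$. Expanding the square,
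$$\hat{\mathbb E}\Big(\sum_j(\mathbf 1_{j\notin A}-\sigma)Y_j\Big)^2\le\sigma\hat{\mathbb E}\sum_jY_j^2+\sigma^2\hat{\mathbb E}\sum_{j\ne k}|\partial_kY_j\,\partial_jY_k|=O(\sigma L+\sigma^2\mathcal I)=O(\ell).$$
Consequently, outside a set of negligible measure,
$$p^{-1}\sum_{j\notin A}(a_{ij})_+^2\ge(1-4\varepsilon)\ell.\tag{13}$$

**Step 3: consistency.** Let $\mathcal F$ be generated by $(\omega,A,x_A)$. From now on all indices range over $A^c$, and all vectors are restricted to $A^c$. Under $\mu_i(\cdot\mid\mathcal F)$, the vector $p-x$ has mean $a_i$. The operator norm of its covariance matrix is at most $c_i$, defined as one plus the Hilbert–Schmidt norm of the off-diagonal part.

For $j\ne k$, the squared conditional covariance of $x_j$ and $x_k$ is at most the conditional mean of $(a_{ij}^{A\cup k}-a_{ij}^A)^2$. It follows that
$$\hat{\mathbb E}c_i^2=O(1+\sigma^2\mathcal I)=O(\ell),\qquad \hat{\mathbb E}\|a_i\|_1=O(\ell).\tag{14}$$
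Put $\tilde{\mathbb E}Y=\ell^{-1}\mathbb E\sum_{i\notin A}w_iY$. The quantities in (13) and (14) do not depend on whether $i\in A$. Both statements therefore also hold for $\tilde{\mathbb P}$.

Call $i$ *tame* if $\|a_i\|^2\le\ell^{1.1}$ and $c_i\le\ell^{0.6}$. By (14), this fails on a set of measure $O(\ell^{-0.1})$. Write
$$i\to j\quad\text{if}\quad\langle a_i,a_j\rangle\ge\|a_j\|^2-2\ell^{0.9}.$$
We claim that
$$\ell^{-1}\sum_{j:\ i\not\to j}a_{ij}^2\to0\quad\text{in }\tilde{\mathbb P}\text{-measure}.\tag{15}$$

For tame $j$, let $\mathcal T_j=\{\langle a_j,p-x\rangle\ge\|a_j\|^2-\ell^{0.9}\}$. For other $j$, let $\mathcal T_j=\emptyset$. By Chebyshev's inequality, $\mu_j(\mathcal T_j^c\mid\mathcal F)\le\ell^{-0.1}$ for tame $j$. Likewise, $\mu_i(\mathcal T_j\mid\mathcal F)\le\ell^{-0.1}$ if $i$ is tame and $i\not\to j$.

Let $\Sigma=\sum_iw_i$ and $\Sigma'=\sum_jw_j\mathbf 1_{\mathcal T_j^c}\le\Sigma$. We have just shown that $\mathbb E\Sigma'=O(\ell^{0.9})$. Given $(\omega,x)$, the variable $\Sigma$ is a sum of independent terms in $[0,1]$, with total mean $O(\ell)$ by (8). Hence $\mathbb E\Sigma^3=O(\ell^3)$, and
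$$\mathbb E[\Sigma\Sigma']\le(\mathbb E\Sigma^3\,\mathbb E\Sigma')^{1/2}=O(\ell^{1.95}).$$

Splitting according to whether $d_id_j\le\ell^{-0.01}$ gives
$$d_i^3d_j\le\ell^{-0.01}d_i^2+\ell^{0.03}\big(w_i\mathbf 1_{\mathcal T_j}+w_iw_j\mathbf 1_{\mathcal T_j^c}\big).$$
By (10), for tame $i$ and $i\not\to j$ we get $|a_{ij}|\le b_i+b_{ij}$, where
$$b_i=\frac4p\big(\ell^{-0.01}\mathbb E_{\mu_i}[d_i^{-2}\mid\mathcal F]+\ell^{-0.07}\big),\qquad b_{ij}=\frac4p\,\ell^{0.03}\,\mathbb E_{\mu_i}[w_j\mathbf 1_{\mathcal T_j^c}\mid\mathcal F].$$
Here $\tilde{\mathbb E}b_i\to0$ and $\tilde{\mathbb E}\sum_jb_{ij}=O(\ell^{0.98})$. The sum in (15) is at most $b_i\|a_i\|_1+\sum_jb_{ij}$, which proves the claim.

Call $i$ *typical* if it is tame, satisfies (13), and has $\sum_{j:\,i\not\to j}a_{ij}^2\le\varepsilon p\ell$. This property is $\mathcal F$-measurable, and it fails on a set of negligible $\tilde{\mathbb P}$-measure.

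**Step 4: blocks.** Say that a set $W$ *serves* $i$ if $p^{-1}\sum_{j\in W}(a_{ij})_+^2\ge\varepsilon\ell$. Start from $W_0=\emptyset$, and examine the typical coordinates in increasing order of $\|a_i\|$. If the current set $W_{\alpha-1}$ does not serve the coordinate $i$ being examined, put
$$i_\alpha=i,\qquad B_\alpha=\{j\notin W_{\alpha-1}:i\to j\},\qquad W_\alpha=W_{\alpha-1}\cup B_\alpha,\qquad u^\alpha=p^{-1}(a_i)_+\mathbf 1_{B_\alpha}.$$
Typicality gives $p\|u^\alpha\|^2\ge(1-6\varepsilon)\ell$, so $W_\alpha$ serves $i$. When the procedure ends, put all remaining coordinates in one last block.

Let $j\in B_\alpha$ be typical. We give it a test vector $u$, according to two cases.

- If $W_{\alpha-1}$ serves $j$, call $j$ *outer* and take $u=p^{-1}(a_j)_+\mathbf 1_{W_{\alpha-1}}$. All typical members of the last block are outer.
- Otherwise call $j$ *inner* and take $u=u^\alpha$. Then $j$ was not examined before $i_\alpha$, so $\|a_j\|\ge\|a_{i_\alpha}\|$. Together with $i_\alpha\to j$, this gives $\|a_j-a_{i_\alpha}\|^2\le4\ell^{0.9}$.

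In both cases $0\le u_k\le1$, $p\|u\|^2\ge\varepsilon\ell$ and $\langle u,a_j\rangle\ge(1-o(1))p\|u\|^2$. Since $j$ is tame, Chebyshev's inequality gives, uniformly,
$$\mu_j\big(\langle u,p-x\rangle\ge(1-\varepsilon/2)\,p\|u\|^2\mid\mathcal F\big)\to1.\tag{16}$$

**Step 5: entropy.** Let $Z$ contain each element of $A^c$ independently with probability $r/\ell$. For a test vector $u$, put
$$v=rp\|u\|^2/\ell,\qquad X=\sum_{k\in Z}u_k(p-x_k).$$
For $j\in Z$, let $\mathcal E_j$ be the event that $j$ is not typical, or that its test vector violates one of the conditions
$$X\ge(1-\varepsilon)v+1,\qquad p\sum_{k\in Z}u_k^2\le2v.\tag{17}$$

Condition on $\mathcal F$, on $x$ and on $j\in Z$. Both sums in (17) then have independent terms bounded by one, and variance at most $v/p$. On the event in (16), the first has mean at least $(1-\varepsilon/2)v-2$, and the second has mean at most $v+1$. Since $v\ge\varepsilon p^{-2}$, Bernstein's inequality bounds the probability of a violation by $2e^{-c(\varepsilon)/p}$ for large $l$. Thus $\mathbb E\sum_{j\in Z}w_j\mathbf 1_{\mathcal E_j}$ is negligible. By (8),
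$$\mathbb E\,p\sum_{j\in Z}d_j\le rK/L\le r.\tag{18}$$
Hölder's inequality now shows that $\mathcal R:=\mathbb E\,p\sum_{j\in Z}d_j^2\mathbf 1_{\mathcal E_j}$ is negligible.

Let $\mathcal H$ be generated by $\omega,A,Z$ and the coordinates of $x$ outside $Z$. Put $H=h+\varepsilon$, and let $H_\alpha$ be its average over the coordinates in $Z\cap W_{\alpha-1}$. The chain rule gives
$$\mathbb E\,\mathrm{Ent}(H\mid\mathcal H)=\sum_\alpha\mathbb E\,\mathrm{Ent}_{Z\cap B_\alpha}(H_\alpha).$$
For $j\in Z\cap B_\alpha$, the derivative $\bar d_j=D_jH_\alpha$ is the corresponding average of $d_j$.

If $u^\alpha$ satisfies the second condition in (17), apply Lemma 4 to $Z\cap B_\alpha$, with $v\ge(1-6\varepsilon)r$. For every other block, including the last, use the Poincaré bound $\mathrm{Ent}\le\varepsilon^{-1}\operatorname{Var}\le\varepsilon^{-1}p\sum_j\mathbb E\bar d_j^2$. Given $\mathcal H$, the resulting quadratic terms are bounded as follows.

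- For an inner or atypical $j$, Jensen's inequality bounds the term by $\mathbb E[d_j^2\mathbf 1_{\mathcal E_j}\mid\mathcal H]$.
- For an outer $j$, the statistic $X$ depends only on the coordinates averaged out in $\bar d_j$. If the second condition in (17) holds, the lower tail bound for sums of independent nonnegative variables gives $\pi_p(X\ge(1-\varepsilon)v)\le e^{-(1-\varepsilon)^2v/4}\le e^{-\varepsilon r/16}$. If it fails, then $\mathcal E_j$ occurs. In either case, Cauchy–Schwarz gives
$$\mathbb E[\bar d_j^2\mid\mathcal H]\le2\,\mathbb E[d_j^2\mathbf 1_{\mathcal E_j}\mid\mathcal H]+2e^{-\varepsilon r/16}\,\mathbb E[d_j^2\mid\mathcal H].$$

Summing and using (18),
$$\mathbb E\,\mathrm{Ent}(H\mid\mathcal H)\le\frac{1+4\varepsilon}{1-6\varepsilon}\cdot\frac KL+\frac{10}\varepsilon\big(\mathcal R+re^{-\varepsilon r/16}\big).\tag{19}$$

The left side equals $\mathbb E[H\log H]-\mathbb E[\bar H\log\bar H]$, where $\bar H=\mathbb E[H\mid\mathcal H]$. We have $\mathbb E|H-f|\le3\varepsilon$ and $f\log f=0$, so $\mathbb E[H\log H]$ tends to zero uniformly as $\varepsilon\to0$.

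Also $\mathbb E\bar H=F(t)+\varepsilon$. Each coordinate belongs to $Z$ independently with probability $r/L$. Hence $\operatorname{Var}\bar H=\operatorname{Cov}(f,P_\rho f)$ for some $\rho\le1-r/(2L)$, and (6) gives $\operatorname{Var}\bar H\le11e^{-r/22}$.

Taking the three limits in (19) yields $F_\infty\log(1/F_\infty)\le\lim K/L$. This contradicts (7). ∎

***Proof of part 2.*** Put $\psi_L(y)=L\log\big(F^{-1}(e^{-e^{-y}})/t^*\big)$. Then $\psi_L(0)=0$, and $L\log(T_{m:n}/t^*)$ has the law of $\psi_L(G)$. At the corresponding time $t$,
$$\psi_L'(y)=\frac{L\,F(t)\log(1/F(t))}{tF'(t)}.$$
By (3), this is at most $1+o(1)$, uniformly on compact sets of $y$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\psi_L\to\psi\in\mathcal C$. Along it, $L(e^{\psi_L(G)/L}-1)\to\psi(G)$.

Integrating (2) gives $\mathbb P(|\psi_L(G)|>s)\le3e^{-s/11}$, so the first two moments converge as well. The expression in (4) therefore converges along the subsequence to the standard deviation of $\psi(G)$. If $G'$ is an independent copy of $G$, then
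$$\operatorname{Var}\psi(G)=\tfrac12\mathbb E(\psi(G)-\psi(G'))^2\le\operatorname{Var}G=\pi^2/6,$$
with equality exactly when $\psi$ is the identity. ∎

***Proof of part 3.*** Write $\mathbb P(\psi(G)\le s)=\exp(-e^{-s}c(s))$. The generalized inverse $y(s)=\sup\{y:\psi(y)\le s\}$ satisfies $y(s+s')\ge y(s)+s'$ for $s'\ge0$. Hence $c(s)=e^{s-y(s)}$ is nonincreasing, with values in $[0,\infty]$.

Suppose first that $c(s)=\sum_{\alpha=1}^bc_\alpha\mathbf 1\{s<s_\alpha\}$, with $0<c_\alpha<\infty$. For large $M$, arrange the components in $b$ disjoint grids. Grid $\alpha$ has $\lceil c_\alpha M\rceil$ rows and $2^M$ columns. Each row is a shock of rate one, and each column is a shock of rate $M\log2/(\log M+s_\alpha)$. The types are unions of grids, so $\log(1/\delta)=\log M+O(1)$.

A grid has failed completely exactly when all its rows or all its columns have been hit. The last column of grid $\alpha$ is hit at time $\log M+s_\alpha+o(1)$ in probability. With independent Gumbel variables $G_\alpha$, it follows that
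$$T_{n:n}-\log M\Rightarrow\max_\alpha\min(G_\alpha+\log c_\alpha,\ s_\alpha).$$
The limit has distribution function $\exp(-e^{-s}c(s))$.

A general $c$ is a limit of such step functions at its continuity points. A diagonal choice gives systems with $T_{n:n}-\log M\Rightarrow\psi(G)$ and $\log(1/\delta)\sim\log M\to\infty$. The quantile function of $\psi(G)$ is continuous and vanishes at $1/e$. So $t^*-\log M\to0$, and the claim follows. ∎

## Appendices

***Proof of Lemma 1.*** We use Theorem 3.4 of [13], in the numbering of the arXiv version. It states that on the $p$-biased cube, for $p\le1/2$ and $\rho\le12^{-1/2}$,
$$\|T_\rho\varphi\|_4^4\le\sum_S\big(3p(1-p)\rho^4\big)^{|S|}\,\|D_S\varphi\|_2^4.$$
Here $T_\rho$ resamples each coordinate with probability $1-\rho$, and $D_S=\prod_{j\in S}D_j$.

Take $\rho^2=1/12$, and let $M=T_\rho\varphi$ be a fixed polynomial in independent binomial counts. Let $p\to0$ so that the counts converge to a Poisson$(s\nu)$ configuration. With $c_J=\mathbb ED_JM$, Parseval's identity gives
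$$\mathbb EM^4\le\sum_J\frac{(3s\nu)^J}{J!}\Big(\sum_I\frac{(12s\nu)^I}{I!}c_{I+J}^2\Big)^2.$$
Truncation of the chaos expansion and Fatou's lemma extend this to square-integrable $M$.

Now let $\varphi$ be as in the lemma, and take $s=1/30$ and $M=R_s\varphi$. Then $c_J=\mathbb ED_J\varphi$, and the inner sum is at most
$$\|D_J\varphi\|_2^2\le(1+\sqrt2)^{2|J|}\Phi(\varphi^2)\le6^{|J|}\Phi(\varphi^2).$$
Use this bound for one of the two factors. The binomial theorem gives
$$\mathbb EM^4\le\Phi(\varphi^2)\sum_I\frac{(30s\nu)^I}{I!}c_I^2=\Phi(\varphi^2)\,\mathbb E\varphi^2.$$

For $\varphi=\mathbf 1_E$, Hölder's inequality yields $\mathbb EM^2\le(\mathbb EM)^{2/3}(\mathbb EM^4)^{1/3}\le\Phi(\mathbf 1_E)^{1/3}\mathbb P(E)$. By (5), $\mathbb E[\mathbf 1_EP_\rho\mathbf 1_E]/\mathbb P(E)$ is a probability generating function in $\rho$, and we have bounded its value at $1/30$. The second claim follows by monotonicity for $\rho\le1/30$. For larger $\rho$ it follows from Jensen's inequality, since $3\log30<11$. ∎

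***Proof of Lemma 2.*** Write $\varphi\prec\beta$ if $\mathbb E\varphi(\cdot+J)\le C(1+|J|)^C\beta$ for all $J$, with $C$ depending only on $j_0,l$. Let $R=R_{1/30}$. This operator preserves the relation $\prec$. Applying Lemma 1 to $\varphi(\cdot+J)$ shows that $\varphi^2\prec\beta$ implies $(R\varphi)^4\prec\beta^2$.

If $\varphi\prec e^{-L}$ and $\varphi^2\prec e^{-2aL}$, Hölder's inequality therefore gives $(R\varphi)^2\prec e^{-2a'L}$, with $a'=(1+2a)/3$. Starting from $a=0$, we obtain $(R^{j_0}g)^2\prec e^{-2(1-\varepsilon/2)L}$.

For $q\ge2$ we have $(R\varphi)^{2q}\le(R(\varphi^{q/2}))^4$. So $\varphi^q\prec\beta$ implies $(R\varphi)^{2q}\prec\beta^2$. After $l$ further steps,
$$(R_sg)^q\prec e^{-q(1-\varepsilon/2)L},\qquad q=2^{l+1},\quad s=30^{-j_0-l}=qp.$$

Consider $q$ conditionally independent $p$-thinnings of $\omega$. Each consists of its private points and of the points it shares with another thinning. The private parts are independent Poisson configurations, independent of the shared parts. Each shared part is Poisson with intensity $(1-(1-p)^{q-1})\nu\le s\nu$. Conditioning on the shared parts and applying the inequalities of Hölder and Jensen gives $\mathbb E(Qg)^q\le\mathbb E(R_sg)^q$.

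The same holds for $g(\cdot+J')$, for every $J'\subseteq J$. Hence $(Qg)^q\prec e^{-q(1-\varepsilon/2)L}$, and Markov's inequality finishes the proof. ∎

***Proof of Lemma 3.*** Write $a=a^A$. Choose a constant $M$ such that the event $\{\Gamma(a)\le(1-2\varepsilon)L,\ \|a\|^2\le ML\}$ has probability bounded away from zero. Since $\sqrt\Gamma$ is Lipschitz, there is an $O(L^{-1/2})$-Lipschitz function $\phi(a)\in[0,\pi/2]$ that equals $\pi/2$ on this event and vanishes when $\Gamma(a)\ge(1-\frac32\varepsilon)L$ or $\|a\|^2\ge2ML$.

Given $x$, draw independent variables $\theta_0,\theta_1,\dots$ as follows. The variable $\theta_0$ is Bernoulli$(\sin^2\phi(a))$, and we put $\Theta=\{\theta_0=1\}$. Each later variable equals $j$ with probability $P_j=a_j^2/(L+\|a\|^2)$, and otherwise takes a null value. Let $\theta=(\theta_0,\dots,\theta_b)$ with $b\le L^{1/8}$, and put $a_j^\theta=p-\mathbb E[x_j\mid x_{A\setminus j},\theta]$.

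*The samples barely change the profile.* For each sample, the unit vector of square roots of its probabilities is an $O(L^{-1/2})$-Lipschitz function of $a$. The corresponding vector $e(a)$ for $\theta$ is their tensor product, so it is $O(L^{-3/8})$-Lipschitz.

Fix $j\in A$ and $x_{A\setminus j}$. Put $q=p-a_j$, and let $e^1,e^0$ be the values of $e$ at $x_j=1,0$. Bayes' formula and Cauchy–Schwarz give
$$\mathbb E[(a_j^\theta-a_j)^2\mid x_{A\setminus j}]=\sum_\theta\frac{q^2(1-q)^2\big((e_\theta^1)^2-(e_\theta^0)^2\big)^2}{q(e_\theta^1)^2+(1-q)(e_\theta^0)^2}\le q(1-q)\|e^1-e^0\|^2.$$
The right side is the conditional variance of $e(a)$. Since $a^{A\setminus j}$ is determined by $x_{A\setminus j}$, we obtain
$$\sum_{j\in A}\mathbb E(a_j^\theta-a_j)^2\le O(L^{-3/4})\sum_{j\in A}\mathbb E\|a-a^{A\setminus j}\|^2=O(L^{3/4}).\tag{20}$$

*The samples locate the profile.* We have $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le(q-p)^2/(p(1-p))$. By the chain rule, convexity and (20), the mutual information satisfies
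$$I(\theta;x_A)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(x_A\mid\theta)\|\pi_p)\le\frac{\sum_{j\in A}\mathbb E(a_j^\theta)^2}{p(1-p)}=O(L).$$
We can therefore fix $b<\lfloor L^{1/8}\rfloor$ with $I(\theta_{b+1};x_A\mid\theta)=O(L^{7/8})$. Define
$$S=\{j\in\mathcal G:\ \mathbb P(\theta_{b+1}=j\mid\theta)\ge\exp(-L^{15/16})\}.$$
This set has the required size. We claim that
$$\mathbb E\Big[\mathbf 1_\Theta\sum_{j\in\mathcal G\setminus S}a_j^2\Big]=o(L).\tag{21}$$

On $\Theta$, the indices with $P_j\le\exp(-L^{15/16}/2)$ have $|a_j|=o(1)$ uniformly. They contribute at most $o(1)\,\mathbb E\|a\|_1=o(L)$. For every other $j\in\mathcal G\setminus S$, the information density $\log(P_j/\mathbb P(\theta_{b+1}=j\mid\theta))$ exceeds $L^{15/16}/2$. The negative part of an information density has mean at most one, so $\theta_{b+1}$ is such an index with probability $O(L^{-1/16})$. Since $a_j^2\le(1+2M)LP_j$ on $\Theta$, (21) follows.

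*Removing the surplus.* Given $\theta$, reveal the coordinates of $x$ one at a time, starting with those in $A$. Let $q_j$ be the conditional probability that $x_j=1$. If $j\in S$ and $q_j>p$, multiply $x_j$ by an independent Bernoulli$(p/q_j)$ variable to obtain $y_j$. Otherwise put $y_j=x_j$. The chain rule and convexity give
$$\mathrm{KL}(\mathrm{law}(y\mid\theta)\|\pi_p)\le\frac1{p(1-p)}\,\mathbb E\Big[\sum_{j\in S}(p-q_j)_+^2+\sum_{j\notin S}(p-q_j)^2\ \Big|\ \theta\Big].$$

By Jensen's inequality, we may replace $p-q_j$ by $a_j^\theta$ for $j\in A$. For $j\notin A$ we may replace it by $a_j^*$, because the law of $\theta$ given $x$ depends only on $x_A$. Now average over $\theta$ given $\Theta$. The terms with $j\notin A$ contribute $o(L)$. By (20) and (21), the others contribute at most $\mathbb E[\Gamma(a)\mid\Theta]+o(L)\le(1-\frac32\varepsilon+o(1))L$. ∎

***Proof of Lemma 4.*** Put $K_0=p\sum_j\mathbb ED_j\varphi$ and $\mathcal R_0=p\sum_j\mathbb E[(D_j\varphi)^2\mathbf 1\{X<(1-\varepsilon)v+1\}]$. Let $b\ge\varepsilon$ be a median of $\varphi$, and let $Y=\varphi-b$. Then
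$$\mathrm{Ent}\,\varphi\le\mathbb E[\varphi\log(\varphi/b)-\varphi+b]\le\mathbb EY^2/b.$$

Let $\chi$ equal one when $X\le(1-2\varepsilon)v$, equal zero when $X\ge(1-\varepsilon)v$, and be linear in $X$ in between. Then $|D_j\chi|\le u_j/(\varepsilon v)$ and
$$D_j(\chi Y)=\chi|_{x_j=1}\,D_j\varphi+Y|_{x_j=0}\,D_j\chi.$$
Zero is a median of $\chi Y$, so the Poincaré inequality gives
$$\mathbb E(\chi Y)^2\le2\operatorname{Var}(\chi Y)\le4\mathcal R_0+\frac{16}{\varepsilon^2v}\,\mathbb EY^2.$$
The event $E=\{X>(1-2\varepsilon)v\}$ is decreasing, and $\mathbb P(E)=O(1/v)$ because $\mathbb EX^2\le2v$. Harris' inequality gives $\mathbb E[Y_+^2\mathbf 1_E]\le\mathbb P(E)\,\mathbb EY^2$. Hence, as $v\to\infty$,
$$(1-o(1))\,\mathbb EY^2\le\mathbb E[Y_-^2\mathbf 1_E]+4\mathcal R_0.\tag{22}$$

Put $\tau=Y_-^2/(Y_-+\varepsilon b)$. This is a decreasing function of $x$, and $|D_j\tau|\le D_j\varphi$. Since $Y_-\le b$,
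$$\frac{Y_-^2}{(1+\varepsilon)b}\le\tau\le\frac{Y^2}{\varepsilon b}.$$
The function $X_-$ is increasing, so Harris' inequality gives $\mathbb E[\tau X_-]\le\sqrt{2v}\,\mathbb E\tau$. Therefore
$$K_0\ge-p(1-p)\sum_ju_j\mathbb ED_j\tau=\mathbb E[\tau X]\ge\frac{(1-2\varepsilon)v}{(1+\varepsilon)b}\,\mathbb E[Y_-^2\mathbf 1_E]-\frac{\sqrt{2v}}{\varepsilon b}\,\mathbb EY^2.$$
Combining this with (22) gives $\mathbb EY^2/b\le(1+4\varepsilon)K_0/v+5\mathcal R_0/\varepsilon$ for $v\ge v_0(\varepsilon)$. ∎
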